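# A DIRECT SUM THEOREM FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a point $x$ with $q_j(A_jx)\le\varepsilon$ for $j=1,\dots,m$, where the $q_j$ are convex, the $A_j$ are bounded linear operators between Hilbert spaces, and an exact solution lies within a known distance $R$ of a given point. We count the applications of each adjoint $A_j^*$ to subgradients of $q_j$. Constraint values and arithmetic are not charged. Each constraint has its own singular value bounds and its own modulus of smoothness. These determine an explicit number $n_j(\rho)$, which is, up to a logarithmic factor, the worst-case count for that constraint alone at distance $\rho$. We give a deterministic algorithm such that, on every instance, there are radii with $\sum_jR_j^2\le R^2$ for which each $A_j^*$ is applied at most $n_j(R_j)$ times, up to logarithmic factors. Conversely, in infinite dimension, for any such radii and any deterministic or randomized algorithm with a bounded number of calls, some instance forces a constant fraction of $n_j(R_j)$ applications for all $j$ at once. A second algorithm attains the optimal weighted total count, up to logarithmic factors, without being given the singular values or the moduli. It needs only an upper bound on one logarithmic quantity.

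**Keywords.** Direct sum theorem; Oracle complexity; Relaxed CQ algorithm; Singular values; Split feasibility problem with multiple output sets.

## 1. Introduction

Let $H,H_1,\dots,H_m$ be real Hilbert spaces, let $A_j:H\to H_j$ be bounded linear operators, and let $Q_j=\{y\in H_j:q_j(y)\le0\}$, where $q_j:H_j\to\mathbb R$ is convex and continuous. The split feasibility problem with multiple output sets asks for a point of
$$\Omega=\{x\in H: A_jx\in Q_j,\ j=1,\dots,m\}.\tag{1.1}$$
A constraint on $x$ itself is the case $A_j=I$. Thus (1.1) contains the split feasibility problem of Censor and Elfving [5] and its extension by Reich et al. [19].

Byrne's CQ algorithm [3] moves along the vector $A^*(I-P_Q)Ax$. Yang [22] replaced $Q$ by a half-space, and Yu et al. [23] replaced it by a ball when $q$ is strongly convex. If either relaxation is built at $Ax$ from a subgradient $\eta\in\partial q(Ax)$, the resulting vector is a multiple of $A^*\eta$.

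Zhang and Qin [24] carried the ball relaxation over to (1.1). They combined it with inertia, self-adaptive step-sizes and an anchor $u$, and obtained strong convergence to $P_\Omega u$, without a rate. Their algorithms inspect all the outputs, but apply adjoints only for the most violated ones. This selection rule raises a basic question. If all constraints may be inspected, how often does each adjoint have to be applied, and how much of that work is caused by the interaction of the constraints?

To make the question precise, put $f_j=q_j\circ A_j$ and suppose that $\Omega$ meets a known ball $X$ with center $u$ and radius $R$. A *forward call* at $x\in X$ returns $f_j(x)$. An *adjoint call* returns $A_j^*\eta$ for some $\eta\in\partial q_j(A_jx)$. We want a point $z\in X$ with $\max_jf_j(z)\le\varepsilon$, and we write $N_j$ for the number of adjoint calls made for constraint $j$.

Several special situations have been studied. For smooth constraints, the accelerated methods of Nesterov [17, Section 2.3] and of Zhang and Lan [25] differentiate every constraint at every iteration. Universal methods for sums with terms of different smoothness likewise differentiate every term [9]. Lan's gradient sliding [14] separates the two counts for the sum of a smooth and a nonsmooth function. Dong et al. [7] obtained a count nearly linear in the total dimension of the terms, when each term depends on a known set of coordinates.

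Randomization is known to reduce the dependence on $m$ for sums and maxima, while some lower bounds grow linearly in $m$ when values are charged as well [4, 21]. For affine constraints, our model is the one-sided oracle of Kornowski and Shamir [12]. It differs from the model in which a combination of all the adjoints counts as one call [11, 12].

In this paper, we answer the question for arbitrary mixtures of constraints. Suppose that $\sigma_{j,n}$ bounds the $n$-th singular value of $A_j$ and that $\omega_j$ is a modulus of smoothness of $q_j$, in the sense of Assumption 2.1. Define
$$n_j(\rho)=\min\big\{n\ge1:\ n\,\omega_j(\sigma_{j,n}\,\rho\,n^{-3/2})\le\varepsilon\big\}.\tag{1.2}$$
We prove two complementary statements.

- **Upper bound (Theorem 3.4).** A deterministic algorithm, given these data, has the following property. On every instance there are radii with $\sum_jR_j^2\le R^2$ such that $N_j\le n_j(R_j)$ for all $j$, up to logarithmic factors.
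- **Lower bound (Theorem 4.1).** Let $H$ be infinite-dimensional. For any radii with $\sum_jR_j^2\le R^2$, any deterministic or randomized algorithm with a bounded number of calls needs $N_j\ge n_j(R_j)/256$ for all $j$ on some instance with these data.

For $m=1$, the two statements identify $n_j(\rho)$, up to a logarithmic factor, as the cost of constraint $j$ alone. If the constraints act on mutually orthogonal subspaces, the problem splits into $m$ independent problems, and Pythagoras' theorem divides $R^2$ among them. Our results say that no interaction between the constraints is worse than this direct sum, apart from logarithms. In particular, no adjoint needs to be applied much more often than in the worst case for its constraint alone, however difficult the other constraints are.

We also obtain strong convergence to $P_\Omega u$ as $\varepsilon\to0$ (Corollary 3.5), and a self-adaptive algorithm for the weighted total count (Theorem 3.7). All these results concern oracle calls. Every iteration evaluates all the constraints and solves an auxiliary problem involving Gaussian integrals, and we make no claim about arithmetic cost.

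The upper bound uses three known ideas. These are the center of gravity method (see [16]), the contracted subproblems of accelerated level and proximal methods [6, 13], and the fact that a Gaussian conditional mean is a proximal point [8]. Our potentials are Gaussian relatives of the entropic barrier [2]. The new step is to give each constraint its own potential, variance and time scale, and to couple them through a single copy of $\frac12\|x-u\|^2$. The lower bound combines local smoothing [10] with random orthogonal blocks [21].

Section 2 contains the assumptions and the potentials. Section 3 presents the two algorithms. Section 4 proves the lower bound and gives examples.

## 2. Preliminaries

Fix $u\in H$, $R>0$ and $\varepsilon>0$, and put $X=\{x:\|x-u\|\le R\}$. Standard facts of convex analysis are taken from [1].

**Assumption 2.1.** For every $j$, the following conditions hold.

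(A1) $\Omega\cap X\ne\emptyset$, and $\|A_j^*\eta\|\le G$ for all $x\in X$ and $\eta\in\partial q_j(A_jx)$.

(A2) The sequence $(\sigma_{j,n})_{n\ge1}$ is nonnegative and nonincreasing, with $\sigma_{j,1}>0$. For each $n$ there is a subspace $U\subset H$ of dimension less than $n$ such that $\|A_jx\|\le\sigma_{j,n}\|x\|$ on $U^\perp$.

(A3) The function $\omega_j:[0,\infty)\to[0,\infty)$ vanishes only at $0$ and satisfies
$$\lambda\,\omega_j(t)\le\omega_j(\lambda t)\le\lambda^2\omega_j(t),\qquad\lambda\ge1,\ t\ge0.\tag{2.1}$$
For all $y\in A_j(X)$, $\eta\in\partial q_j(y)$ and $\|e\|\le\sigma_{j,1}R$,
$$q_j(y+e)\le q_j(y)+\langle\eta,e\rangle+\omega_j(\|e\|).$$

One may always take $\sigma_{j,n}=\|A_j\|$ when $A_j\neq0$. If $\partial q_j$ is bounded on bounded sets, then a finite $G$ exists and (A3) holds with a linear $\omega_j$. A $\nu$-Hölder gradient gives a multiple of $t^{1+\nu}$. Strong convexity is not required. When one constraint on $x$ is strongly convex, as in [24], its ball relaxation at $u$ contains $\Omega$ and supplies a value of $R$.

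We write $x^*=P_\Omega u$, which belongs to $X$. By (2.1), $\omega_j$ is an increasing homeomorphism of $[0,\infty)$. Put
$$\beta_j(n)=n\,\omega_j^{-1}(\varepsilon/n),\qquad D_j(n)=\frac{\sqrt n\,\beta_j(n)}{\sigma_{j,n}}\in(0,\infty],$$
and
$$\Lambda=1+\log\Big(1+\frac{GR}{\varepsilon}\Big)+\max_j\log\Big(2+\frac{R}{D_j(1)}\Big).\tag{2.2}$$

**Lemma 2.2.** *The sequences $\beta_j(n)$ and $D_j(n)/\sqrt n$ are nondecreasing. For $\rho\ge0$ and integers $k\ge1$,*
$$n_j(\rho)=\min\{n:D_j(n)\ge\rho\},\qquad n_j(\sqrt k\,\rho)\le k\,n_j(\rho),\qquad n_j(\rho)\le1+\frac{\rho^2}{D_j(1)^2}.$$

*Proof.* If $n'\ge n$, then (2.1) gives $\omega_j(\beta_j(n)/n')\le\varepsilon/n'$, so $\beta_j(n)\le\beta_j(n')$. Hence $D_j(n)/\sqrt n$ is nondecreasing too. The formula for $n_j$ restates (1.2). The two inequalities follow from $D_j(kn)\ge\sqrt k\,D_j(n)$. □

**Lemma 2.3.** *The following statements hold in finite dimension.*

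1. [18] *Marginals of log-concave functions are log-concave.*
2. [15] *If a probability measure has a log-concave density, then every closed half-space containing its mean has measure at least $1/e$.*
3. [20] *Every centered Gaussian vector $(\xi_i)$ satisfies $\mathbb P(|\xi_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|\xi_i|\le t_i)$.*

For a standard normal variable $\xi$ and $t>0$, we also use
$$-\log\mathbb P(|\xi|\le t)\le\log(1+2/t),\qquad\mathbb P(|\xi|>t)\le e^{-t^2/2}.\tag{2.3}$$
The second bound is standard. The first follows from $\mathbb P(|\xi|\le t)\ge\frac23\min\{t,1\}$ when $t\le4$, and from Chebyshev's inequality when $t>4$.

A *polyhedron* $S\subset H$ is an intersection of finitely many closed half-spaces. Let $E$ be a finite-dimensional subspace containing their normals, and let $\gamma(S)$ be the standard Gaussian measure of $S\cap E$ in $E$. This number does not depend on $E$.

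**Definition 2.4.** For a polyhedron $S$ with nonempty interior and for $\mu>0$, set
$$\psi_{S,\mu}(w)=-\mu\log\gamma\Big(\frac{S-w}{\sqrt\mu}\Big),\qquad\Psi_{S,\mu}(x)=\sup_{w\in H}\Big\{\psi_{S,\mu}(w)-\frac12\|x-w\|^2\Big\}.$$

Note that $\Psi_{H,\mu}=0$. The next lemma shows that a cut through the current minimizer raises the minimum by a fixed multiple of $\mu$, whatever other convex terms are present.

**Lemma 2.5.** *Let $S$ and $\mu$ be as in Definition 2.4.*

1. *If $Z=-Z$ is a polyhedron and $x+Z\subset S$, then $\Psi_{S,\mu}(x)\le-\mu\log\gamma(Z/\sqrt\mu)$.*
2. *The function $\Psi_{S,\mu}$ is nonnegative, convex and lower semicontinuous. It is finite and continuous on $\operatorname{int}S$.*
3. *Let $F:H\to(-\infty,\infty]$ be lower semicontinuous, $1$-strongly convex, and finite at some point of $\operatorname{int}S$. Let $x$ minimize $F+\Psi_{S,\mu}$. Suppose that $v\ne0$ and that $S'=S\cap\{y:\langle v,y-x\rangle\le0\}$ has nonempty interior. Then*
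$$\min(F+\Psi_{S',\mu})\ge\min(F+\Psi_{S,\mu})+0.45\,\mu.$$

*Proof.* Write $\psi=\psi_{S,\mu}$ and $\Psi=\Psi_{S,\mu}$.

(1) For a symmetric polyhedron $Z$, averaging the Gaussian density at $a+y$ and $a-y$ gives $\gamma(Z+a)\ge e^{-\|a\|^2/2}\gamma(Z)$. Since $S-w\supset Z+x-w$, it follows that
$$\psi(w)\le\tfrac12\|x-w\|^2-\mu\log\gamma(Z/\sqrt\mu)$$
for all $w$.

(2) By Lemma 2.3 (1), the continuous function $\psi\ge0$ is convex. The formula $\Psi(x)=\sup_y\{\psi(x+y)-\frac12\|y\|^2\}$ proves the first assertion. By (1), $\Psi$ is finite on the open set $\operatorname{int}S$, and hence continuous there.

(3) Let $E$ be spanned by $v$ and the normals of $S$. Then
$$h(w):=\frac12\|w\|^2-\psi(w)=\frac12\|P_{E^\perp}w\|^2+\mu\log\int_{S\cap E}e^{(\langle y,w\rangle-\|y\|^2/2)/\mu}\,dy+\text{const}.$$
Thus $h$ is convex and differentiable. Moreover, $P_E\nabla h(w)$ is the mean of the log-concave probability measure $\pi_w$ on $S\cap E$ whose density is proportional to the integrand. By definition, $h^*=\Psi+\frac12\|\cdot\|^2$.

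By (2), the subdifferential sum rule applies to $F+\Psi$. It gives $y\in\partial\Psi(x)$ with $-y\in\partial F(x)$. Put $w=x+y$. Then $w\in\partial h^*(x)$, so
$$x=\nabla h(w),\qquad\psi(w)=\Psi(x)+\tfrac12\|y\|^2.$$
The new cut therefore passes through the mean of $\pi_w$. Lemma 2.3 (2) yields $\pi_w(S'\cap E)\le1-1/e$, and hence
$$\psi_{S',\mu}(w)\ge\psi(w)+0.45\,\mu.$$
Strong convexity gives $F(x')\ge F(x)+\frac12\|x'-w\|^2-\frac12\|y\|^2$ for every $x'$. Consequently,
$$F(x')+\Psi_{S',\mu}(x')\ge F(x)-\tfrac12\|y\|^2+\psi_{S',\mu}(w)\ge F(x)+\Psi(x)+0.45\,\mu.\qquad\square$$

## 3. Algorithms and Their Complexity

Throughout this section, Assumption 2.1 holds and $M$ is an integer with
$$M\ge\max\{25000,\ 10\Lambda\}.\tag{3.1}$$
We have not optimized the constants.

The first algorithm keeps a clock $\tau\in[0,1]$ and a weighted average $z$ of accepted points. Each constraint passes through its own stages $s=0,1,\dots$. A *schedule* assigns to stage $s$ of constraint $j$ an integer $K_{j,s}\ge1$ and a variance $\mu_{j,s}>0$.

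**Algorithm 3.1.**

*Step 0.* Choose a schedule. Set $\tau=0$ and $z=u$. For every $j$, set $s_j=0$, $(a_j,z_j)=(0,u)$, and $S_{j,s}=H$ for all $s$.

*Step 1.* Compute the minimizer $x$ over $X$ of
$$\Phi(y)=\frac12\|y-u\|^2+\sum_{j=1}^m\sum_{s\le s_j}\Psi_{S_{j,s},\mu_{j,s}}(y).$$

*Step 2.* For every $j$, put $K_j=K_{j,s_j}$ and compute
$$b_j=a_j+\frac1{K_j},\qquad w_j=z_j+\Big(1-\frac{a_j^2}{b_j^2}\Big)(x-z_j),\qquad\Gamma_j=K_j\big(b_j^2f_j(w_j)-a_j^2f_j(z_j)\big).$$

*Step 3.* If $\max_j\Gamma_j\le\varepsilon$, go to Step 4. Otherwise choose $j$ with $\Gamma_j>\varepsilon$, compute $v=A_j^*\eta$ with $\eta\in\partial q_j(A_jw_j)$, and make the cut
$$S_{j,s_j}\leftarrow S_{j,s_j}\cap\{y:\langle v,y-x\rangle\le0\}.$$
If $S_{j,s_j}$ has now received $MK_j$ cuts, set $s_j\leftarrow s_j+1$ and $(a_j,z_j)\leftarrow(\tau,z)$. Go to Step 1.

*Step 4.* Accept $x$. That is, put $\tau'=\min\{1,b_1,\dots,b_m\}$ and set
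$$z\leftarrow\frac{\tau^2z+(\tau'^2-\tau^2)x}{\tau'^2},\qquad\tau\leftarrow\tau'.$$
If $\tau=1$, return $z$. Otherwise set $(a_j,z_j)\leftarrow(\tau,z)$ for every $j$ with $b_j=\tau$, and go to Step 1.

An iteration makes at most one adjoint call, and at most two forward calls per constraint.

A *round* of constraint $j$ lasts from one assignment of $(a_j,z_j)$ to the next assignment, or to termination. All rounds begin at clock values less than $1$. Within stage $s$, every round except the last takes clock time exactly $1/K_{j,s}$. Hence this stage has at most $K_{j,s}$ rounds. Every execution of Step 4 ends at least one round.

When discussing a fixed round, we drop the index $j$, write $\bar z$ for $z_j$, and put
$$\Delta=b^2-a^2,\qquad\theta=\frac{\Delta}{b^2},\qquad g(y)=b^2f\big(\bar z+\theta(y-\bar z)\big)-a^2f(\bar z).$$
The function $g$ is convex, and the test $\Gamma_j\le\varepsilon$ reads $g(x)\le\varepsilon/K$. Since $a<1$ and $b<2$,
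$$\Delta\le\frac3K,\qquad\theta\le\frac2{bK},\qquad g(x^*)\le\Delta f(x^*)\le0.\tag{3.2}$$
Let $N_{j,s}$ be the number of cuts that $S_{j,s}$ has received so far.

**Proposition 3.2.** *For every schedule, Algorithm 3.1 is well defined, and at all times*
$$0.45\sum_{j,s}\mu_{j,s}N_{j,s}\le\min_X\Phi\le\frac12\|x^*-u\|^2+\sum_{j,s}\Psi_{S_{j,s},\mu_{j,s}}(x^*).\tag{3.3}$$
*If only finitely many cuts are made, the algorithm stops and its output satisfies $\max_jf_j(z)\le\varepsilon$.*

*Proof.* At a cut we have $\Delta v\in\partial g(x)$, so (3.2) gives
$$\Delta\langle v,x^*-x\rangle\le g(x^*)-g(x)<-\varepsilon/K.\tag{3.4}$$
Thus $v\ne0$, and $x^*$ remains in the interior of every $S_{j,s}$. In particular, $\Phi(x^*)<\infty$ and Step 1 has a unique solution.

Initially $\min_X\Phi=0$. At each cut, apply Lemma 2.5 (3), taking for $F$ the indicator function of $X$ plus all the unchanged terms of $\Phi$. This proves the first inequality of (3.3). The second follows from $x^*\in X$.

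If there are finitely many cuts, there are finitely many stages and rounds, so the algorithm stops. Fix $j$ and let $z(\tau)$ denote the average at clock value $\tau$. Consider a round that begins at $a$ and ends at $c\in(a,b]$. Then
$$c^2z(c)=a^2z(a)+(c^2-a^2)\bar x,$$
where $\bar x$ is a convex combination of the points accepted during the round. Hence $g(\bar x)\le\varepsilon/K$.

Put $\bar w=z(a)+\theta(\bar x-z(a))$ and $\lambda=(c^2-a^2)/\Delta$. Then $0<\lambda\le K(c-a)\le1$, and
$$c^2z(c)=(1-\lambda)a^2z(a)+\lambda b^2\bar w,\qquad c^2=(1-\lambda)a^2+\lambda b^2.$$
By convexity,
$$c^2f(z(c))-a^2f(z(a))\le\lambda g(\bar x)\le\varepsilon(c-a).$$
Summing over the rounds of constraint $j$ gives $f_j(z(1))\le\varepsilon$. □

The next proposition bounds the right side of (3.3). Its second part says that, for a suitable variance, up to $MK$ cuts produce a potential of at most $\Lambda\mu K$ at $x^*$.

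**Proposition 3.3.** *Let $S=S_{j,s}$, $K=K_{j,s}$ and $\mu=\mu_{j,s}$, and suppose that $MK\mu\le16R^2$. Then, at all times:*

1. $\Psi_{S,\mu}(x^*)\le\Lambda\mu N_{j,s}$;
2. *if also $MK\mu\le4D_j(K)^2$, then $\Psi_{S,\mu}(x^*)\le\Lambda\mu K$.*

*Proof.* We drop the index $j$. Define the *width* of a slab $\{d\in H:|\langle p,d\rangle|\le c\}$ to be $c/(\|p\|\sqrt\mu)$, which is infinite if $p=0$. Suppose that $Z$ is an intersection of slabs of widths $t_i$ and that $x^*+Z\subset S$. Lemmas 2.5 (1) and 2.3 (3) then give
$$\Psi_{S,\mu}(x^*)\le\mu\sum_i-\log\mathbb P(|\xi|\le t_i).\tag{3.5}$$
By (3.1), we have $\sqrt\mu\le\sqrt{K\mu}\le R/39$.

(1) For each cut, take the slab $|\langle v,d\rangle|\le\varepsilon/3$. By (3.2) and (3.4), their intersection $Z$ satisfies $x^*+Z\subset S$. Each width is at least $2\varepsilon/(GR)$, so (2.3) and (3.5) prove the claim.

(2) Put $\beta=\min\{\beta_j(K),2\sigma_1R\}$. Let $U$ be the subspace given by (A2) for $n=K$. For each round of the stage, put
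$$y^*=A\big(\bar z+\theta(x^*-\bar z)\big)$$
and fix $\eta^*\in\partial q(y^*)$. For each cut $v=A^*\eta$ of that round, let $\zeta$ be the unit vector in the direction of $\eta-\eta^*$, with $\zeta=0$ if $\eta=\eta^*$. Define $Z$ by three families of slabs:

- (a) $|\langle A^*\eta^*,d\rangle|\le\varepsilon/6$, for each round;
- (b) $|\langle p,d\rangle|\le\beta/(16\sigma_1\sqrt K)$, for each $p$ in an orthonormal basis of $U$;
- (c) $|\langle P_{U^\perp}A^*\zeta,d\rangle|\le\beta/16$, for each cut.

We first show that $x^*+Z\subset S$. Fix $d\in Z$ and a cut made at $x$. Put $y=A(\bar z+\theta(x-\bar z))$ and $e=\langle\zeta,Ad\rangle\zeta$. By (b), $\|AP_Ud\|\le\beta/16$. Together with (c), this gives $\|e\|\le\beta/8\le\sigma_1R$. The subgradient inequality and (A3) yield
$$q(y)+\langle\eta,y^*-y+\theta e\rangle\le q(y^*+\theta e)\le q(y^*)+\theta\langle\eta^*,e\rangle+\omega(\theta\|e\|).$$
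Now $y^*-y=\theta A(x^*-x)$ and $\langle\eta-\eta^*,e\rangle=\langle\eta-\eta^*,Ad\rangle$. Multiplying by $b^2$, we obtain
$$\Delta\langle v,x^*+d-x\rangle\le g(x^*)-g(x)+\Delta\langle A^*\eta^*,d\rangle+b^2\omega(\theta\|e\|).\tag{3.6}$$
Here $g(x^*)-g(x)<-\varepsilon/K$. By (a) and (3.2), the next term is at most $\varepsilon/(2K)$. By (2.1) and (3.2),
$$b^2\omega(\theta\|e\|)\le4\,\omega\Big(\frac{\|e\|}K\Big)\le\frac12\,\omega\Big(\frac{\beta_j(K)}K\Big)=\frac{\varepsilon}{2K}.$$
Thus the left side of (3.6) is negative, and $x^*+d$ satisfies the cut.

It remains to estimate the sum in (3.5). There are at most $K$ slabs of type (a), each of width at least $2\varepsilon/(GR)$. They contribute at most $K\log(1+GR/\varepsilon)$.

There are fewer than $K$ slabs of type (b). Lemma 2.2 gives $\beta\ge\sigma_1\min\{D(1),2R\}$, so each has width at least $2\min\{D(1)/R,2\}$. They contribute at most $K\log(2+R/D(1))$.

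There are at most $MK$ slabs of type (c). Since $\|P_{U^\perp}A^*\zeta\|\le\sigma_K\le\sigma_1$, each has width $t$ with
$$t^2\ge\min\Big\{\frac{D(K)^2}{256K\mu},\ \frac{4R^2}{256\mu}\Big\}\ge\frac M{1024}.$$
By (2.3) and (3.1), $\mathbb P(|\xi|>t)\le e^{-M/2048}\le1/(2M)$. Each such slab therefore contributes at most $1/M$, and together they contribute at most $K$.

The three contributions add up to at most $\Lambda K$. □

**Theorem 3.4.** *Suppose that Assumption 2.1 and (3.1) hold. Run Algorithm 3.1 with*
$$\rho_s^2=\frac{2^sR^2}{4m},\qquad K_{j,s}=n_j(\rho_s),\qquad\mu_{j,s}=\frac{4\rho_s^2}{MK_{j,s}}.$$
*Then it returns a point $z\in X$ with*
$$\max_jf_j(z)\le\varepsilon,\qquad\|z-u\|^2\le\|x^*-u\|^2+\frac{16\Lambda}{M}R^2.\tag{3.7}$$
*Moreover, there are radii $R_1,\dots,R_m$ with $\sum_jR_j^2\le R^2$ such that*
$$N_j\le M\log_2(8m)\,n_j(R_j),\qquad j=1,\dots,m.\tag{3.8}$$
*The number of iterations is at most $(M+1)\log_2(8m)\sum_jn_j(R_j)$.*

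*Proof.* We claim that $T=\sum_j2^{s_j}$ never exceeds $4m$. Initially $T=m$. Suppose that $T\le4m$ before some cut, and consider the state after that execution of Step 3.

Every stage that has received a cut has $2^s\le4m$, and hence $\rho_s\le R$. By Lemma 2.2,
$$MK_{j,s}\mu_{j,s}=4\rho_s^2\le4\min\{R,D_j(K_{j,s})\}^2.$$
Thus Proposition 3.3 (2) applies to all these stages. With the updated value of $T$, it gives
$$\sum_{j,s}\Psi_{S_{j,s},\mu_{j,s}}(x^*)\le\sum_j\sum_{s\le s_j}\frac{4\Lambda\rho_s^2}{M}\le\frac{2\Lambda R^2T}{Mm}.\tag{3.9}$$
On the other hand, the completed stages give
$$\sum_{j,s}\mu_{j,s}N_{j,s}\ge\sum_j\sum_{s<s_j}4\rho_s^2=\frac{R^2(T-m)}m.$$
By (3.3) and $M\ge10\Lambda$, we obtain $0.45(T-m)\le0.5m+0.2T$. Hence $T\le3.8m$, which proves the claim.

It follows that $s_j+1\le\log_2(8m)$ at all times. There are therefore finitely many cuts, and Proposition 3.2 gives termination and the first part of (3.7).

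Put $R_j=\rho_{s_j}$, using the final value of $s_j$. Then $\sum_jR_j^2=R^2T/(4m)\le R^2$. Each stage of constraint $j$ has at most $Mn_j(R_j)$ cuts and at most $n_j(R_j)$ rounds. This proves (3.8) and the iteration bound.

Finally, the potentials are nonnegative. Hence (3.3) and (3.9) show that every point $x$ computed in Step 1 satisfies the second inequality of (3.7). The output is a convex combination of such points. □

**Corollary 3.5.** *Let $\varepsilon_k\to0$, and let $\Lambda_k$ be the corresponding values of (2.2). Choose $M_k$ satisfying (3.1) with $M_k/\Lambda_k\to\infty$. Then the outputs $z^{(k)}$ of Theorem 3.4 converge strongly to $P_\Omega u$.*

*Proof.* By (3.7) and weak lower semicontinuity, every weak cluster point belongs to $\Omega$ and is no farther from $u$ than $x^*$ is. Hence $z^{(k)}\rightharpoonup x^*$. Since $\limsup_k\|z^{(k)}-u\|\le\|x^*-u\|$, the convergence is strong. □

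The schedule of Theorem 3.4 uses the singular value bounds and the moduli. They can be dispensed with when only the total cost matters. Let an adjoint call for constraint $j$ cost $\kappa_j>0$, and put
$$\mathcal N_\kappa=\max\Big\{\sum_j\kappa_j\,n_j(R_j):\ R_j\ge0,\ \sum_jR_j^2\le R^2\Big\}.$$
Note that $\mathcal N_\kappa\ge\sum_j\kappa_j$. The next algorithm is given only $u$, $R$, $\varepsilon$, $M$ and the costs.

**Algorithm 3.6.**

*Step 0.* Set $W=\sum_j\kappa_j$.

*Step 1.* Run Algorithm 3.1 from the beginning with
$$K_{j,s}=2^s,\qquad\mu_{j,s}=\mu_j:=\frac{8R^2\kappa_j}W.$$
Interrupt the run if its next adjoint call would bring its cost above $W$.

*Step 2.* If the run returns a point, return that point. Otherwise set $W\leftarrow2W$ and go to Step 1.

**Theorem 3.7.** *Suppose that Assumption 2.1 and (3.1) hold. Then Algorithm 3.6 returns $z\in X$ with $\max_jf_j(z)\le\varepsilon$, and the total cost of its adjoint calls is at most $72\Lambda M\mathcal N_\kappa$.*

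*Proof.* By Proposition 3.2, every run is either interrupted or returns a point of the required accuracy. Write $\mathcal N=\mathcal N_\kappa$. It suffices to show that a run with $W\ge18\Lambda M\mathcal N$ is not interrupted, since the budgets used then add up to at most $72\Lambda M\mathcal N$. Consider such a run, and let $N_j$ refer to this run only.

Every stage that has received a cut satisfies $M2^s\mu_j\le16R^2$. For $s=0$, this follows from $\kappa_j\le\mathcal N$. For $s\ge1$, the preceding stage was completed, so $\kappa_jM2^{s-1}\le W$.

Let $k_j\in\{1,2,4,\dots\}$ be the least value with $Mk_j\mu_j\le4D_j(k_j)^2$, and let $k_j=\infty$ if there is none. We claim that
$$\sum_j\kappa_jk_j\le3\mathcal N.\tag{3.10}$$
Otherwise $\sum_j\kappa_j\lfloor k_j/2\rfloor>\mathcal N$. Increasing integers one unit at a time, we then find $0\le l_j\le k_j/2$ with $\mathcal N<\sum_j\kappa_jl_j\le2\mathcal N$. Put $R_j^2=Ml_j\mu_j/4$, so that
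$$\sum_jR_j^2\le\frac{4MR^2\mathcal N}W\le R^2.$$
If $l_j\ge1$, the definition of $k_j$ and the monotonicity of $D_j(n)^2/n$ give $D_j(l_j)<R_j$. Hence $n_j(R_j)>l_j$ for every $j$. This contradicts the definition of $\mathcal N$ and proves (3.10).

The stages of constraint $j$ with $2^s<k_j$ contain at most $M(k_j-1)$ cuts. Apply Proposition 3.3 (1) to these stages and Proposition 3.3 (2) to the others. Since $N_j\ge M(2^{s_j}-1)$,
$$\sum_s\Psi_{S_{j,s},\mu_j}(x^*)\le\Lambda\mu_j\big(M(k_j-1)+2^{s_j+1}-1\big)\le\Lambda\mu_j\Big(Mk_j+\frac{2N_j}M\Big).$$
Substituting this into (3.3), we get
$$\frac14\sum_j\mu_jN_j\le\frac{R^2}2+\Lambda M\sum_j\mu_jk_j.$$
By (3.10), it follows that at all times
$$\sum_j\kappa_jN_j\le\frac W4+12\Lambda M\mathcal N\le\frac{11}{12}W.$$
The next call costs at most $\mathcal N\le W/18$, so the run is not interrupted. □

**Remark 3.8.** Algorithm 3.6 does not use $\sigma_{j,n}$ or $\omega_j$. Its bound therefore holds simultaneously for all choices of these data that satisfy Assumption 2.1 and (3.1) on the given instance.

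## 4. Lower Bound and Examples

In this section, an algorithm may be randomized. Its query points and its output lie in $X$. Its total number of forward and adjoint calls is bounded by some finite number, which may be arbitrarily large. We strengthen the algorithm by giving it the functions $q_j$ and by letting forward calls return the whole vector $A_jx$.

**Theorem 4.1.** *Let $H$ be infinite-dimensional. Fix sequences $(\sigma_{j,n})$ and moduli $\omega_j$ of the kind described in (A2) and (A3), and radii $R_j\ge0$ with $\sum_jR_j^2\le R^2$. For every algorithm as above, there is an instance satisfying Assumption 2.1 with*
$$G=6\sqrt m\,\varepsilon\Big(\frac1R+\max_j\frac1{D_j(1)}\Big)\tag{4.1}$$
*on which, with probability at least $9/10$, the output $z$ satisfies*
$$f_j(z)>\varepsilon\quad\text{for every $j$ with }N_j<n_j(R_j)/256.$$

*Proof.* Put $r_j^2=\frac12(R_j^2+R^2/m)$ and $l_j=\max\{1,n_j(r_j/8)-1\}$. Then $\sum_jr_j^2\le R^2$, and Lemma 2.2 gives
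$$n_j(R_j)\le128\,n_j(r_j/8)\le256\,l_j.\tag{4.2}$$

*The instance.* Let $E\subset u^\perp$ be a subspace of large finite dimension. Let $(v_{j,i})$, with $1\le j\le m$ and $1\le i\le l_j$, be a uniformly random orthonormal system in $E$.

For fixed $j$, write $l=l_j$, $\sigma=\sigma_{j,l}$ and $\delta=\sigma r_j/(4l^{3/2})$. If $l\ge2$, then $l<n_j(r_j/8)$, so $l\,\omega_j(\delta/2)>\varepsilon$. Hence $\delta>0$ and $\omega_j(\delta)\ge2\varepsilon/l$. If $l=1$, then $\delta>0$ by (A2). Define $H_j=\mathbb R^l$ and
$$A_jx=\sigma\big(\langle v_{j,i},x\rangle\big)_{i\le l},\qquad\varphi(y)=\max_{i\le l}(y_i-2\delta i),$$
$$\varphi_\delta(y)=\min_{y'}\Big\{\varphi(y')+\frac{\|y-y'\|^2}{2\delta}\Big\},\qquad q_j=\frac{\varepsilon}{\delta l}\,(\varphi_\delta+4\delta l).$$
We have $\varphi-\delta/2\le\varphi_\delta\le\varphi$. The gradient of $\varphi_\delta$ is $1/\delta$-Lipschitz and takes values in the unit simplex. It satisfies $\nabla\varphi_\delta(y)\in\partial\varphi(y')$ for $y'=y-\delta\nabla\varphi_\delta(y)$.

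*Verification of Assumption 2.1.* Condition (A2) holds because $A_j$ has rank $l$ and norm $\sigma_{j,l}$. If $l=1$, then $q_j$ is affine and (A3) is trivial. If $l\ge2$, then (2.1) gives
$$q_j(y+e)-q_j(y)-\langle\nabla q_j(y),e\rangle\le\frac{2\varepsilon}l\min\Big\{\frac{\|e\|^2}{\delta^2},\frac{\|e\|}\delta\Big\}\le\omega_j(\|e\|).$$
The point $u-\sum_j(r_j/\sqrt{l_j})\sum_iv_{j,i}$ lies in $X$. All coordinates of its image under $A_j$ equal $-4\delta l$, so it lies in $\Omega$. Finally,
$$\|A_j^*\nabla q_j(y)\|\le\frac{4\varepsilon\sqrt l}{r_j}\le G,$$
because $r_j\ge R/\sqrt{2m}$ and $l\le n_j(R)\le1+R^2/D_j(1)^2$.

*One new direction per adjoint call.* Suppose that $k\le l$ and $|y_i|\le\delta/4$ for all $i\ge k$. Since $y_i-\delta\le y'_i\le y_i$, every $i>k$ satisfies $y_i'-2\delta i<y_k'-2\delta k$. Also, $\varphi_\delta(y)\ge-\delta/4-2\delta l-\delta/2>-3\delta l$. Therefore
$$\nabla q_j(y)\text{ is supported in }\{1,\dots,k\},\qquad q_j(y)>\varepsilon.\tag{4.3}$$

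*The remaining directions stay hidden.* Consider a modified interaction. Every call at $x$ first discloses all the numbers $\langle v_{j,i},x\rangle$. The $k$-th adjoint call for constraint $j$ then discloses $v_{j,k}$, if $k\le l_j$. It is answered by the orthogonal projection of the true answer onto the span of the disclosed vectors $v_{j,i}$. We regard the output as one last forward call.

Let $V\subset E$ be spanned by the disclosed vectors and by the projections onto $E$ of the query points so far. We claim that, after each enlargement of $V$, the maximum of $\|P_Vv\|$ over the hidden vectors $v$ tends to zero in probability as $\dim E\to\infty$. The numbers of vectors and of enlargements are bounded independently of $\dim E$, so we may argue by induction.

Conditionally on the history and on the random choices of the algorithm, the law of the hidden vectors is invariant under the orthogonal maps of $E$ that fix $V$ pointwise. Suppose that a query enlarges $V$ by a unit vector $p\perp V$. For each hidden $v$, the conditional expectation of $\langle v,p\rangle^2$ is then at most $1/(\dim E-\dim V)$.

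Suppose instead that a vector $v'$ is disclosed. The new unit vector is $p=(v'-P_Vv')/\|v'-P_Vv'\|$. Every other hidden $v$ is orthogonal to $v'$, so
$$|\langle v,p\rangle|\le\frac{\|P_Vv\|\,\|P_Vv'\|}{\sqrt{1-\|P_Vv'\|^2}},$$
which tends to zero in probability. This proves the claim.

Every query point satisfies $\|P_Ex\|\le R$. Hence, if $\dim E$ is large enough, the following event has probability at least $9/10$: at every query point and for every $j$, each coordinate of $A_jx$ that belongs to a hidden vector has absolute value at most the corresponding $\delta/4$.

On this event, (4.3) shows that all the modified answers are the true answers, so the two interactions coincide. If $N_j<n_j(R_j)/256$, then $N_j<l_j$ by (4.2). Thus $v_{j,l_j}$ is still hidden at the output, and (4.3) gives $f_j(z)>\varepsilon$. Averaging over the orthonormal systems yields a fixed instance with the stated property. □

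**Corollary 4.2.** *Let $H$ be infinite-dimensional, and let $G$ be at least the value (4.1). Suppose that an algorithm as above reaches $\max_jf_j(z)\le\varepsilon$ with probability at least $2/3$ on every instance satisfying Assumption 2.1. Then, for any costs $\kappa_j>0$, there is an instance on which its adjoint calls cost at least $\mathcal N_\kappa/256$ with probability at least $1/2$.*

*Proof.* Apply Theorem 4.1 to radii that attain $\mathcal N_\kappa$, and note that $\frac23+\frac9{10}-1>\frac12$. □

For the value (4.1), $\Lambda$ is of order $\log(2m+\max_jR/D_j(1))$. With $M$ of order $\Lambda$, Theorems 3.4 and 3.7 are therefore optimal within factors $O(\Lambda\log 2m)$ and $O(\Lambda^2)$, respectively.

**Example 4.3.** Let $\omega_j(t)=t^{1+\nu}$ and $\sigma_{j,n}=L_jn^{-\alpha}$, where $0\le\nu\le1$ and $\alpha\ge0$, and let $\kappa_j=1$. Define $p\in(0,2]$ by
$$\frac1p=\alpha+\frac32-\frac1{1+\nu}.$$
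Then $n_j(\rho)=\max\{1,\lceil(L_j\rho\,\varepsilon^{-1/(1+\nu)})^p\rceil\}$. By Hölder's inequality, $\mathcal N_\kappa$ is within a factor $2$ of
$$m+\Big(\frac{R\,\|(L_1,\dots,L_m)\|_{2p/(2-p)}}{\varepsilon^{1/(1+\nu)}}\Big)^p.$$
Table 1 shows how the regularity decides the way in which the operator norms combine.

TABLE 1. Optimal total number of adjoint calls, up to logarithmic factors

| Functions $q_j$ | Singular value bounds | Adjoint calls |
|---|---|---|
| nonsmooth, $\nu=0$ | $L_j$ | $m+R^2\max_jL_j^2/\varepsilon^2$ |
| nonsmooth, $\nu=0$ | $L_jn^{-1/2}$ | $m+R(\sum_jL_j^2)^{1/2}/\varepsilon$ |
| smooth, $\nu=1$ | $L_j$ | $m+R(\sum_jL_j^2)^{1/2}/\sqrt\varepsilon$ |
| smooth, $\nu=1$ | $L_jn^{-1/2}$ | $m+(R\sum_jL_j/\sqrt\varepsilon)^{2/3}$ |

**Example 4.4.** Suppose that all the operators have norm at most $1$, and that the system consists of three groups:

- one nonsmooth constraint with $\omega_j(t)=t$;
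- $r$ smooth constraints with $\omega_j(t)=t^2$;
- any number of constraints whose operators have finite ranks $d_j$.

By Theorem 3.4, a single run achieves the following bounds together, up to logarithmic factors. The nonsmooth constraint uses $1+R^2/\varepsilon^2$ adjoint calls. The smooth constraints use $r+R\sqrt{r/\varepsilon}$ calls in total. Each finite-rank constraint uses $d_j+1$ calls.

**Example 4.5.** If the projections $P_{Q_j}$ are available, take $q_j=\frac12\operatorname{dist}(\cdot,Q_j)^2$, $\omega_j(t)=t^2/2$ and $\varepsilon=\delta^2/2$. An adjoint call then returns the CQ direction $A_j^*(I-P_{Q_j})A_jx$. Theorems 3.4 and 3.7 give $\max_j\operatorname{dist}(A_jz,Q_j)\le\delta$ for arbitrary closed convex sets $Q_j$, with
$$n_j(\rho)=\min\{n\ge1:\sigma_{j,n}\,\rho\le n\delta\}.$$

**Remark 4.6.** The lower bound is for the whole class described by Assumption 2.1, and for methods that apply $A_j^*$ to subgradients at points $A_jx$. It makes no assertion about smaller classes, such as those with a prescribed modulus of strong convexity, or about methods that apply the adjoints to arbitrary vectors. We also do not claim that the number of forward calls is optimal.

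## References

[1] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[2] S. Bubeck, R. Eldan, The entropic barrier: exponential families, log-concave geometry, and self-concordance, Math. Oper. Res. 44 (2019) 264-276.

[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441-453.

[4] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, in: Proceedings of the 34th Conference on Learning Theory, 2021.

[5] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221-239.

[6] N. Doikov, Yu. Nesterov, Contracting proximal methods for smooth convex optimization, SIAM J. Optim. 30 (2020) 3146-3169.

[7] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, in: Advances in Neural Information Processing Systems 35, 2022.

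[8] R. Gribonval, Should penalized least squares regression be interpreted as maximum a posteriori estimation?, IEEE Trans. Signal Process. 59 (2011) 2405-2410.

[9] B. Grimmer, On optimal universal first-order methods for minimizing heterogeneous sums, Optim. Lett. 18 (2024) 427-445.

[10] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1-14.

[11] I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347.

[12] G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games, arXiv:2412.06990.

[13] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program. 149 (2015) 1-45.

[14] G. Lan, Gradient sliding for composite optimization, Math. Program. 159 (2016) 201-235.

[15] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307-358.

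[16] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[17] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[18] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335-343.

[19] S. Reich, T.M. Tuyen, M.T.N. Ha, The split feasibility problem with multiple output sets in Hilbert spaces, Optim. Lett. 14 (2020) 2335-2353.

[20] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626-633.

[21] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: Advances in Neural Information Processing Systems 29, 2016.

[22] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004) 1261-1266.

[23] H. Yu, W. Zhan, F. Wang, The ball-relaxed CQ algorithms for the split feasibility problem, Optimization 67 (2018) 1687-1699.

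[24] Y. Zhang, L. Qin, Two self-adaptive CQ algorithms for the split feasibility problem with multiple output sets, J. Nonlinear Funct. Anal. 2024 (2024) 5.

[25] Z. Zhang, G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization, arXiv:2210.05807.
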